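\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=9in]{geometry}
\usepackage{amssymb,amsthm,times}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assump}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{{\rm d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tg}{\tilde{\gamma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lev}{L\'{e}vy }
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title[Optimal Refraction under Non-Convex Running Costs]{Optimal Refraction of L\'{e}vy Processes under Non-Convex Running Costs}
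\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A \lev process is pushed down at a bounded rate, at a price $\beta$ per unit, so as to minimize the discounted running and controlling costs. The known results on the optimality of refraction require a convex running cost. We remove this requirement. The cost and its derivative are assumed to be $O(|x|^N)$, and the process to have a finite moment of order $N\ge 1$. If the derivative of the cost has variation $O(r^N)$ on $[-r,r]$, then, for any such \lev process, it is optimal to refract on the open set where an index function, independent of $\beta$, exceeds $\beta$. A locally Lipschitz cost suffices if the process has a Gaussian part, or is spectrally negative and does not become nonincreasing under full control. In these two cases, and also whenever the cost is semiconvex or semiconcave, the thresholds form a locally finite set for almost every $\beta$. This can fail for an individual $\beta$.

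\medskip
\noindent\textbf{Key words:} stochastic control; refracted \lev processes; non-convex costs; index strategies; scale functions
\end{abstract}

\maketitle

\section{Introduction}

We study the control of a \lev process $X$ by a downward drift whose rate takes values in $[0,\delta]$. The controller pays a running cost $h$, which is a function of the controlled process, and a price $\beta$ for each unit of control. Both are discounted at a rate $q>0$. Our aim is to solve this problem when $h$ is not convex and $X$ may jump in both directions.

Hern\'andez-Hern\'andez, P\'erez and Yamazaki \cite{HPY} solved it for a convex $h$ and a spectrally negative $X$ with an exponential moment, whose drift exceeds $\delta$ if it has bounded variation. It is then optimal to use the full rate above one threshold and to do nothing below it. The controlled process is a refracted \lev process in the sense of Kyprianou and Loeffen \cite{KL}. Noba, P\'erez and Yamazaki \cite{NPY} extended this to two-sided jumps and convex $C^1$ costs. They assume that the refracted process exists and that the candidate value function is smooth, and verify this for wide classes of processes. Related results on single thresholds and barriers can be found in \cite{KLP,Noba,NY,MMO}, and refraction at two levels with increasing rates in \cite{CPY}.

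Convexity is used in \cite{HPY} and \cite{NPY} both to select the threshold and to verify its optimality, and it is pointed out at the end of \cite[Section 4]{HPY} that a much more complicated strategy is to be expected without it. Non-convex costs arise as soon as there are two acceptable levels, or a penalty that saturates. For nondegenerate diffusions, optimal bang-bang feedback controls are provided by the classical theory \cite{Krylov,Zvonkin}. In dividend problems with downward jumps, band strategies take the place of a single barrier; see \cite{APP} and, for bounded rates and compound Poisson processes, \cite{AM}. For a general \lev process three difficulties appear. The value function need not be differentiable. The optimal rate is not monotone in the state, so the usual well-posedness argument for the refracted process breaks down. Finally, nothing obvious limits the number of thresholds.

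Our results hold under a polynomial growth condition on $h$ and $h'$ and a matching moment condition on $X$ (Assumption \ref{as_growth}). They cover two situations (Assumption \ref{as_AB}). In case (A), $X$ is otherwise arbitrary and $h$ is a difference of convex functions, with the variation of $h'$ subject to the same growth bound. In case (B), $h$ is only locally Lipschitz and $X$ satisfies a condition on hitting times. This condition holds for all processes considered in \cite{HPY} and for all processes with a Gaussian part.

The main result, Theorem \ref{thm_main}, gives in both cases a lower semicontinuous function $\cI$ such that refraction on $\{\cI>\beta\}$ is optimal, for every $\beta$ and every initial state. It also characterizes all optimal strategies. Theorem \ref{thm_finite} shows that this set has only finitely many endpoints in each bounded interval for almost every $\beta$, provided that $h$ is semiconvex or semiconcave or that (B) holds. For instance, if $h''\ge -K$, then $\cI(x)+Kx/q$ is nondecreasing. The single threshold of \cite{HPY,NPY} is the case $K=0$. For the processes of \cite{HPY} and coercive costs, Theorem \ref{thm_volterra} determines all the thresholds and the value function from one scalar parameter. If moreover the jumps are of phase type and $h$ is analytic, no value of $\beta$ is exceptional (Theorem \ref{thm_analytic}).

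The argument has the following steps.
\begin{enumerate}
\item We define refraction on an arbitrary open set path by path, as the least control that uses the full rate inside the set. No smoothing effect of the noise is needed.
\item We replace the derivative in the Hamilton--Jacobi--Bellman equation by a backward difference. The difference quotient of the solution obeys a comparison principle and a uniform bound on its variation, and this yields a candidate value function.
\item We obtain an exact formula for the excess cost of any strategy over the candidate. The excess vanishes for a refraction strategy, even if the process can rest at a kink of the candidate.
\item The comparison principle, applied to changes of $\beta$, produces $\cI$. Applied to translations of $h$, or combined with (B), it bounds the variation of $\cI$, and hence the number of thresholds on average over $\beta$.
\end{enumerate}

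Several of these ideas come from elsewhere. The slope of the value function solves a nonlocal scalar conservation law. Lemma \ref{lem_scheme} adapts standard properties of monotone schemes for such laws \cite{CM,CJ}, and Lemma \ref{lem_flux} is a form of the Rankine--Hugoniot and entropy conditions. The function $\cI$ is an index in the sense of Whittle \cite{Whittle}; for real state spaces and single thresholds see Ni\~no-Mora \cite{NM}. The counting argument is that of Banach's indicatrix theorem. We prove the versions that we need.

Section \ref{sec_model} states the problem. Section \ref{sec_refraction} constructs the strategies and the candidate value function, and Section \ref{sec_verification} proves optimality. Section \ref{sec_number} counts the thresholds, and Section \ref{sec_SN} treats spectrally negative and phase-type processes. Two auxiliary proofs are given in the appendices.

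\section{Mathematical Model}\label{sec_model}

Let $(\Omega,\mathcal F,\mathbb F,\p)$ be a filtered probability space satisfying the usual conditions. Let $X$ be a real $\mathbb F$-\lev process with $X_0=0$ and generator
\[
\Gamma f(x)=\gamma f'(x)+\frac{\sigma^2}{2}f''(x)+\int_{\R}\big[f(x+z)-f(x)-f'(x)z\one_{\{|z|<1\}}\big]\nu(\diff z).
\]
Monotone, compound Poisson and deterministic processes are allowed. If $X$ has bounded variation, its drift is $\tg:=\gamma-\int_{|z|<1}z\,\nu(\diff z)$, and
\[
\Gamma f=\tg f'+Jf,\qquad Jf(x):=\int_\R[f(x+z)-f(x)]\,\nu(\diff z).
\]

Fix $q,\delta>0$. A \emph{strategy} is a progressively measurable process $\ell$ with values in $[0,\delta]$, and $\Pi_\delta$ is the set of strategies. We identify strategies that agree $\p\otimes\diff t$-a.e. For an initial state $x\in\R$, put $L_t:=\int_0^t\ell_s\diff s$ and $U^\ell_t:=x+X_t-L_t$. For $\beta\in\R$, the cost of $\ell$ is
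\begin{equation}\label{eq_cost}
v_\ell(x;\beta):=\E\int_0^\infty \e^{-qt}\big(h(U_t^\ell)+\beta\ell_t\big)\diff t
=\E\int_0^\infty \e^{-qt}\big(h(U_t^\ell)+q\beta L_t\big)\diff t,
\end{equation}
and the value function is $v(x;\beta):=\inf_{\ell\in\Pi_\delta}v_\ell(x;\beta)$.

We write $\Var(f;I)$ and $\Lip(f;I)$ for the total variation and the Lipschitz constant of $f$ on an interval $I$, and $T_y:=\inf\{t\ge0:X_t=y\}$. The letter $C$ denotes a finite constant that may change from line to line. The next two assumptions are in force throughout.

\begin{assump}\label{as_growth}
The function $h$ is locally Lipschitz. For some $N\ge1$, with $\rho(x):=(1+|x|)^N$, we have $|h|+|h'|\le C\rho$ a.e.\ and $\int_{|z|\ge1}|z|^N\nu(\diff z)<\infty$.
\end{assump}

\begin{assump}\label{as_AB}
At least one of the following holds.
\begin{enumerate}
\item[(A)] The function $h$ is a difference of convex functions, and its right derivative satisfies $\Var(h';[-r,r])\le C\rho(r)$ for all $r>0$.
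\item[(B)] There is $\lambda>q$ such that, with $\varphi:=(\lambda-q)/\delta$, we have $\E[\e^{-\lambda T_y}]\ge \e^{-\varphi y}$ for all $y>0$.
\end{enumerate}
\end{assump}

Under Assumption \ref{as_growth}, condition (A) holds if $h(x)+Kx^2/2$ is convex or $h(x)-Kx^2/2$ is concave for some $K\ge0$, because then $\Var(h';[-r,r])\le |h'(r)|+|h'(-r)|+4Kr$. The following lemma is proved in Appendix \ref{app_B}.

\begin{lemma}\label{lem_B}
Condition {\rm(B)} holds if $\sigma>0$. It also holds if $X$ has no positive jumps and either has unbounded variation or satisfies $\tg>\delta$.
\end{lemma}

Let $\cP$ be the space of Borel functions with $\|f\|:=\sup|f|/\rho<\infty$, and note that $\rho(x+y)\le\rho(x)\rho(y)$. By \cite[Theorems 25.3 and 25.18]{Sato} and Minkowski's inequality, $\E\sup_{s\le t}|X_s|^N\le C(1+t)^N$. Hence all costs are finite, and the resolvent
\[
R_pf(x):=\E\int_0^\infty \e^{-pt}f(x+X_t)\diff t=p^{-1}\E f(x+X_{\e_p}),\qquad p>0,
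\]
is a bounded operator on $\cP$ that preserves continuity. Here $\e_p$ is an independent exponential time with parameter $p$. The resolvent equation shows that, for $u,f\in\cP$ and $p>q$,
\begin{equation}\label{eq_resolvent}
u=R_qf\quad\Longleftrightarrow\quad u=R_p\big(f+(p-q)u\big).
\end{equation}
If $f\in C^2$ and $f,f',f''\in\cP$, then $\Gamma f\in\cP$ and, for every strategy,
\begin{equation}\label{eq_dynkin}
f(x)=\E\int_0^\infty \e^{-qt}\big[(q-\Gamma)f(U^\ell_t)+\ell_tf'(U_t^\ell)\big]\diff t.
\end{equation}
Indeed, by the moment bound, the local martingale in It\^o's formula for $\e^{-qt}f(U^\ell_t)$ has an integrable supremum on bounded time intervals, and $\e^{-qt}\E|f(U_t^\ell)|\to0$.

Finally, fix a smooth probability density $\chi$ with support in $(0,1)$, and put $M_\eta f(x):=\int f(x+\eta s)\chi(s)\diff s$ for $0<\eta\le1$. If $f\in\cP$, all derivatives of $M_\eta f$ belong to $\cP$. Moreover $\|M_\eta f\|\le2^N\|f\|$, and $M_\eta f(x)\to f(x+)$ as $\eta\downarrow0$ whenever this right limit exists. Since $R_q$ commutes with $M_\eta$ and $\Gamma$, formula \eqref{eq_dynkin} with $\ell=0$ gives
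\begin{equation}\label{eq_mollified}
(q-\Gamma)M_\eta R_qf=M_\eta f,\qquad f\in\cP.
\end{equation}

\section{Refraction Strategies}\label{sec_refraction}

\subsection{Refraction on an open set}
Let $\omega:[0,\infty)\to\R$ be c\`adl\`ag and let $A\subset\R$ be open. Denote by $\cL(A)$ the set of absolutely continuous functions $L$ such that $L_0=0$ and
\[
\delta\one_A(\omega_t-L_t)\le L_t'\le\delta\quad\text{for a.e. }t.
\]
The next construction is in the spirit of Peano's minimal solution of a differential equation.

\begin{lemma}\label{lem_path}
The set $\cL(A)$ has a least element $L^A$, and $L^A_t$ is a measurable function of $(\omega_s)_{s\le t}$. Moreover,
\begin{equation}\label{eq_sandwich}
\delta\one_A(\omega_t-L^A_t)\le (L^A)_t'\le\delta\one_{\overline A}(\omega_t-L^A_t)\quad\text{for a.e. }t.
\end{equation}
If open sets $A_k$ increase to $A$, then $L^{A_k}\uparrow L^A$.
\end{lemma}

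\begin{proof}
The Lipschitz functions $a_n(y):=\delta\min\{1,n\operatorname{dist}(y,A^c)\}$ increase to $\delta\one_A$. Let $L^n$ solve $L^n_t=\int_0^ta_n(\omega_s-L_s^n)\diff s$. By Picard iteration, $L^n_t$ is a measurable function of $(\omega_s)_{s\le t}$.

If $L_0=0$ and $L'\ge a_n(\omega-L)$ a.e., Gronwall's lemma applied to $(L^n-L)^+$ gives $L^n\le L$. Thus $L^n\le L^{n+1}\le L$ for all $L\in\cL(A)$. Put $L^A:=\lim_nL^n$. For $n\ge m$ and $s<t$,
\[
\int_s^ta_m(\omega_u-L_u^n)\diff u\le L^n_t-L^n_s\le\delta\int_s^t\one_{\overline A}(\omega_u-L^n_u)\diff u.
\]
Let $n\to\infty$, using the upper semicontinuity of $\one_{\overline A}$, and then let $m\to\infty$. This gives \eqref{eq_sandwich}, so $L^A$ is the least element of $\cL(A)$.

Finally, $\cL(A)\subset\cL(A_{k+1})\subset\cL(A_k)$, so $L^{A_k}$ increases to some $L\le L^A$. Since $\one_{A_j}$ is lower semicontinuous, Fatou's lemma gives $L\in\cL(A_j)$ for each $j$. Hence $L\in\cL(A)$ and $L=L^A$.
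\end{proof}

We apply the lemma to $\omega=x+X$. The process $\ell^A_t:=\limsup_n n(L^A_t-L^A_{(t-1/n)^+})$ is a strategy, adapted to the filtration of $X$. We call it \emph{refraction on $A$} and write $U^A:=x+X-L^A$. The points of $\partial A$ are its \emph{thresholds}. The next lemma, proved in Appendix \ref{app_points}, describes what happens at a single point.

\begin{lemma}\label{lem_points}
Let $\ell\in\Pi_\delta$, $y\in\R$ and $Z:=\{t:U_t^\ell=y\}$. The following hold a.s.
\begin{enumerate}
\item If $X$ has unbounded variation, then $Z$ is Lebesgue null.
\item If $X$ has bounded variation, then $\ell_t=\tg$ for a.e.\ $t\in Z$.
\item If $X$ has bounded variation, $\tg>0$, $\ell=\ell^A$ and $A\cap[y,y+\eta)=\emptyset$ for some $\eta>0$, then $Z$ is Lebesgue null.
\end{enumerate}
\end{lemma}

Put $d:=\tg$ if $X$ has bounded variation and $\tg\in[0,\delta]$, and $d:=0$ otherwise. If $\partial A$ is countable, then \eqref{eq_sandwich} and Lemma \ref{lem_points} show that $U^A$ is a strong solution of
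\begin{equation}\label{eq_SDE}
\diff U_t=\diff X_t-\big(\delta\one_A(U_t)+d\,\one_{\partial A}(U_t)\big)\diff t,\qquad U_0=x.
\end{equation}
For $A=(b,\infty)$ this is the equation of the refracted process used in \cite{KL,HPY,NPY}.

\subsection{An approximating equation}
Formally, the value function solves $(q-\Gamma)v=h-\delta(v'-\beta)^+$. For $0<\eps\le1$, put $D_\eps f(x):=(f(x)-f(x-\eps))/\eps$ and consider instead
\begin{equation}\label{eq_scheme}
v^\eps=R_q\big(h-\delta(w^\eps)^+\big),\qquad w^\eps:=D_\eps v^\eps-\beta.
\end{equation}
For a compact interval $I=[a,b]$, write $I^\eps:=[a-\eps,b]$ and $\rho(I):=\max_I\rho$.

\begin{lemma}\label{lem_scheme}
Equation \eqref{eq_scheme} has a unique continuous solution $v^\eps\in\cP$. The following hold, with $C$ independent of $\eps$, $\beta$ and $I$.
\begin{enumerate}
\item $\|v^\eps\|\le C(1+|\beta|)$ and $\Lip(v^\eps;I)\le C\rho(I)$.
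\item Under {\rm(A)}, $\Var(w^\eps;I)\le C\rho(I)$.
\item If two pairs $(h_1,\beta_1)$ and $(h_2,\beta_2)$ satisfy $h_1'-q\beta_1\ge h_2'-q\beta_2$ a.e., then the corresponding solutions satisfy $w_1^\eps\ge w_2^\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\theta:=\delta/\eps$, $p:=q+\theta$ and $\kappa:=\theta/p<1$. Let $(S_n)$ be a random walk whose steps have the law of $\xi:=X_{\e_p}$. By \eqref{eq_resolvent}, equation \eqref{eq_scheme} says that $v^\eps$ is a fixed point of
\[
\mathcal Tf:=R_p\big(h+\theta\min\{f,\ f(\cdot-\eps)+\beta\eps\}\big).
\]
We have $\sup_I|\mathcal Tf-\mathcal Tg|\le\kappa\,\E\sup_{I^\eps+\xi}|f-g|$. Iterating,
\[
\|\mathcal T^nf-\mathcal T^ng\|\le\kappa^n\,\E\rho(n\eps+|S_n|)\,\|f-g\|.
\]
The expectation is $O(n^N)$. Hence $\mathcal T$ has a unique continuous fixed point in $\cP$, and $\mathcal T^nf\to v^\eps$ for every continuous $f\in\cP$.

(i) We first record an estimate. Let $[f]_I$ stand for one of $\sup_I|f|$, $\Lip(f;I)$ and $\Var(f;I)$. Each is lower semicontinuous under pointwise convergence, and satisfies $[R_pf]_I\le p^{-1}\E[f]_{I+\xi}$ for continuous $f$. Suppose that continuous functions $f_n$, with $f_0=0$, satisfy
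\begin{equation}\label{eq_recursion}
[f_{n+1}]_I\le C_0\,p^{-1}\E\rho(I+\xi)+\kappa\,\E[f_n]_{I^\eps+\xi}\quad\text{for all }I\text{ and }n.
\end{equation}
Let $\Lambda$ be independent of $(S_n)$, with $\p(\Lambda=k)=(1-\kappa)\kappa^k$ for $k\ge0$. Iterating \eqref{eq_recursion} gives
\begin{equation}\label{eq_iterated}
[f_n]_I\le\frac{C_0}{p}\rho(I)\sum_{k\ge0}\kappa^k\,\E\rho(k\eps+|S_{k+1}|)=\frac{C_0}q\rho(I)\,\E\rho(\eps\Lambda+|S_{\Lambda+1}|).
\end{equation}
The last expectation is bounded uniformly in $\eps$. Indeed, $S_{\Lambda+1}$ has the law of $X_{\e_q}$, and $\p(\eps\Lambda\ge y)\le(1+q\eps/\delta)^{-y/\eps}\le(1+q/\delta)^{-y}$.

(ii) Take $f_n=\mathcal T^n0$. For the supremum, \eqref{eq_recursion} holds with $C_0=\|h\|+\delta|\beta|$. The Lipschitz constant of a minimum of two functions is at most the larger of their Lipschitz constants. So \eqref{eq_recursion} also holds for $\Lip$, with $C_0$ independent of $\beta$. This proves (1).

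(iii) Now start from $g_0(x)=\beta x$ and put $w_n:=D_\eps\mathcal T^ng_0-\beta$. Since $\min\{f,f(\cdot-\eps)+\beta\eps\}=f-\eps(D_\eps f-\beta)^+$, we obtain
\begin{equation}\label{eq_w_recursion}
w_0=0,\qquad w_{n+1}=R_p\big(D_\eps h-q\beta+\theta\,[\,w_n\wedge0+w_n^+(\cdot-\eps)\,]\big).
\end{equation}
Also $w_n\to w^\eps$. The right-hand side of \eqref{eq_w_recursion} is nondecreasing in $w_n$ and in $D_\eps h-q\beta$, which proves (3).

Under (A), we have $\Var(D_\eps h;I)\le\Var(h';I^\eps)\le C\rho(I)$. Moreover,
\[
\Var\big(w_n\wedge0+w_n^+(\cdot-\eps);I\big)\le\Var(w_n\wedge0;I^\eps)+\Var(w_n^+;I^\eps)=\Var(w_n;I^\eps).
\]
Hence \eqref{eq_recursion} holds for the variation of $w_n$, and (2) follows.
\end{proof}

Under (B), the regularity comes from the process rather than from the cost.

\begin{lemma}\label{lem_scheme_B}
Assume {\rm(B)} and write $w^\eps_\beta$ for $w^\eps$. Then $\Lip(w_\beta^\eps;I)\le C(1+|\beta|)\rho(I)$, with $C$ independent of $\eps$, $\beta$ and $I$. Moreover, $w^\eps_\beta-w^\eps_{\beta'}\ge q(\beta'-\beta)/\lambda$ for $\beta<\beta'$.
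\end{lemma}

\begin{proof}
By the strong Markov property at $T_y$, we have $R_\lambda f(x-y)\ge \e^{-\varphi y}R_\lambda f(x)$ for $f\ge0$. So for each $y\in(0,1]$ there is a random variable $\zeta_y$ such that, for all $f\ge0$,
\[
\E f(X_{\e_\lambda}-y)=\e^{-\varphi y}\,\E f(X_{\e_\lambda})+(1-\e^{-\varphi y})\,\E f(\zeta_y).
\]
Taking $f=\rho$ gives
\[
\E\rho(\zeta_y)\le\frac{(1+y)^N-\e^{-\varphi y}}{1-\e^{-\varphi y}}\,\E\rho(X_{\e_\lambda})\le C,\qquad 0<y\le 1.
\]
With $\varphi_y:=(1-\e^{-\varphi y})/y\le\varphi$, we therefore have
\begin{equation}\label{eq_DR}
D_yR_\lambda f=\varphi_y\big(R_\lambda f-\lambda^{-1}\E f(\cdot+\zeta_y)\big),\qquad f\in\cP.
\end{equation}
In particular, $\Lip(R_\lambda f;I)\le C\|f\|\rho(I)$.

By \eqref{eq_resolvent}, $v^\eps=R_\lambda(h-\delta(w^\eps)^++\delta\varphi v^\eps)$. Applying $D_\eps$ and using \eqref{eq_DR},
\begin{equation}\label{eq_w_B}
w^\eps=R_\lambda\big(D_\eps h-q\beta+\delta\varphi w^\eps-\delta\varphi_\eps(w^\eps)^+\big)+\frac{\delta\varphi_\eps}{\lambda}\,\E\,(w^\eps)^+(\cdot+\zeta_\eps).
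\end{equation}
By Lemma \ref{lem_scheme}(1), the argument of $R_\lambda$ has norm at most $C(1+|\beta|)$. Hence
\[
\Lip(w^\eps;I)\le C(1+|\beta|)\rho(I)+(1-q/\lambda)\,\E\Lip(w^\eps;I+\zeta_\eps).
\]
We iterate this inequality. The expectation of $\rho$ at a sum of $n$ independent copies of $\zeta_\eps$ is $O(n^N)$, uniformly in $\eps$. The remainder tends to zero because $\Lip(w^\eps;I)\le C\eps^{-1}\rho(I)$ by Lemma \ref{lem_scheme}(1). This gives the first claim.

For the second claim, $w^\eps_\beta\ge w^\eps_{\beta'}$ by Lemma \ref{lem_scheme}(3), and $s\mapsto\varphi s-\varphi_\eps s^+$ is nondecreasing. It remains to subtract the two instances of \eqref{eq_w_B}.
\end{proof}

\subsection{Candidate value function}\label{sub_candidate}
Fix $\beta$. Under either (A) or (B), the functions $w^\eps$ and their variations are locally bounded, uniformly in $\eps$. By the theorems of Arzel\`a--Ascoli and Helly, there is a sequence $\eps\downarrow0$ along which $v^\eps\to V$ locally uniformly and $w^\eps\to\tilde w$ pointwise, where $\tilde w$ has locally finite variation. Let $w(x):=\tilde w(x+)$. Then $w=\tilde w$ off a countable set.

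Integrating the identity $w^\eps=D_\eps v^\eps-\beta$ and passing to the limit, we see that $V$ is a primitive of $w+\beta$. By Lemma \ref{lem_scheme}(1), $V\in\cP$ and
\begin{equation}\label{eq_slope_bound}
|w+\beta|\le C\rho,\quad\text{with $C$ independent of $\beta$}.
\end{equation}
Dominated convergence in \eqref{eq_scheme}, followed by \eqref{eq_mollified}, gives
\begin{equation}\label{eq_HJB}
V=R_q(h-\delta\tilde w^+),\qquad (q-\Gamma)M_\eta V=M_\eta(h-\delta w^+).
\end{equation}
Our candidate value function is $V$, and our candidate strategy is refraction on
\begin{equation}\label{eq_def_B}
B:=\{y\in\R:\ w(y-)>0\text{ and }w(y)>0\}.
\end{equation}
This set is open, since $w$ is bounded away from zero near each of its points.

\section{Verification of optimality}\label{sec_verification}

\subsection{Verification lemma}
The function $V$ need not lie in the domain of $\Gamma$. Nevertheless, one-sided mollification gives an exact identity.

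\begin{lemma}[Verification lemma]\label{lem_verification}
For every $x\in\R$ and $\ell\in\Pi_\delta$,
\begin{equation}\label{eq_gap}
v_\ell(x;\beta)=V(x)+\E\int_0^\infty \e^{-qt}\big[\delta w^+(U^\ell_t)-\ell_tw(U^\ell_t)\big]\diff t,
\end{equation}
and the integrand is nonnegative.
\end{lemma}

\begin{proof}
By \eqref{eq_dynkin} for $M_\eta V$ and by \eqref{eq_HJB},
\[
M_\eta V(x)=\E\int_0^\infty \e^{-qt}\big[M_\eta(h-\delta w^+)(U_t^\ell)+\ell_t\big(\beta+M_\eta w(U_t^\ell)\big)\big]\diff t.
\]
Since $w$ is right-continuous, dominated convergence as $\eta\downarrow0$ gives \eqref{eq_gap}. The integrand is nonnegative because $0\le\ell\le\delta$.
\end{proof}

\subsection{Optimality of the candidate}
When $X$ has bounded variation, the controlled process may rest at a jump of $w$. The next lemma will show that this causes no loss.

\begin{lemma}\label{lem_flux}
Let $X$ have bounded variation and put $F:=\delta w^+-\tg w$. Then $F$ is continuous. If $w(y-)\le0<w(y)$, then $F(y)=0$.
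\end{lemma}

\begin{proof}
For $f=V$ and $f=v^\eps$, we have $|f(x+z)-f(x)|\le C\rho(x)\rho(z)(|z|\wedge1)$ uniformly in $\eps$, and this bound is $\nu$-integrable in $z$. Hence $JV$ and $Jv^\eps$ are continuous, and $J$ commutes with $M_\eta$ on these functions. Moreover, $Jv^\eps(x_\eps)\to JV(y)$ whenever $x_\eps\to y$. Letting $\eta\downarrow0$ in \eqref{eq_HJB}, we get
\begin{equation}\label{eq_flux}
F=h-qV+JV+\tg\beta,
\end{equation}
so $F$ is continuous.

Suppose that $w(y-)\le0<w(y)$. Then $F(y)=F(y-)=-\tg w(y-)$, so we may assume that $\tg\ne0$ and $w(y-)<0$. By \eqref{eq_scheme} and \eqref{eq_mollified},
\[
\tg\,(M_\eta v^\eps)'=M_\eta\big(qv^\eps-Jv^\eps-h+\delta(w^\eps)^+\big).
\]
The function in parentheses on the right is continuous. Thus $v^\eps\in C^1$ and
\begin{equation}\label{eq_flux_eps}
\delta(w^\eps)^+-\tg\big((v^\eps)'-\beta\big)=h-qv^\eps+Jv^\eps+\tg\beta.
\end{equation}

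For some $r>0$, the point $y$ is the only minimizer of $V(x)-\beta x$ on $[y-r,y+r]$. Let $x_\eps$ minimize $v^\eps(x)-\beta x$ on this interval. Then $x_\eps\to y$, so for small $\eps$ we have $(v^\eps)'(x_\eps)=\beta$ and $w^\eps(x_\eps)\le0$. The left-hand side of \eqref{eq_flux_eps} therefore vanishes at $x_\eps$. By \eqref{eq_flux}, the right-hand side at $x_\eps$ tends to $F(y)$.
\end{proof}

\begin{proposition}\label{prop_optimal}
We have $V=v(\cdot;\beta)$, and $\ell^B$ is optimal for every initial state.
\end{proposition}

\begin{proof}
By Lemma \ref{lem_verification}, it suffices to show that the integrand in \eqref{eq_gap} vanishes a.e.\ for $\ell=\ell^B$.

(i) Consider the times at which $w$ is continuous at $U_t^B$. If $w(U_t^B)>0$, then $U_t^B\in B$. If $w(U_t^B)<0$, then $U_t^B\notin\overline B$. By \eqref{eq_sandwich}, the rate is a.e.\ equal to $\delta$ in the first case and to $0$ in the second. The integrand vanishes in both cases, and also when $w(U_t^B)=0$.

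(ii) The function $w$ has countably many discontinuities. Let $y$ be one at which $U^B$ spends positive time with positive probability. By Lemma \ref{lem_points}(1) and (2), $X$ has bounded variation, $\tg\in[0,\delta]$, and $\ell^B=\tg$ a.e.\ on $\{U^B=y\}$. On this set the bracket in \eqref{eq_gap} equals $F(y)$. There are four cases.
\begin{itemize}
\item If $w(y)=0$, then $F(y)=0$.
\item If $w(y)<0$, then $B\cap[y,y+\eta)=\emptyset$ for small $\eta$. Lemma \ref{lem_points}(3) forces $\tg=0$, so $F(y)=0$.
\item If $w(y)>0$ and $w(y-)>0$, then $y\in B$. Hence $\tg=\delta$ by \eqref{eq_sandwich}, and $F(y)=0$.
\item If $w(y)>0\ge w(y-)$, then $F(y)=0$ by Lemma \ref{lem_flux}.\qedhere
\end{itemize}
\end{proof}

\subsection{The index}
We now write $w_\beta$ and $B_\beta$ for $w$ and $B$. By Proposition \ref{prop_optimal}, $w_\beta=v'(\cdot;\beta)-\beta$, where $v'$ is the right derivative. In particular, $w_\beta$ does not depend on the sequence chosen in Section \ref{sub_candidate}. For two pairs $(h_1,\beta_1)$ and $(h_2,\beta_2)$ satisfying our assumptions, we may use a common sequence. Lemma \ref{lem_scheme}(3) and right-continuity then give the \emph{comparison principle}
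\begin{equation}\label{eq_comparison}
h_1'-q\beta_1\ge h_2'-q\beta_2\ \text{ a.e.}\quad\Longrightarrow\quad w_{h_1,\beta_1}\ge w_{h_2,\beta_2}\ \text{ on }\R.
\end{equation}
Taking $h_1=h_2=h$ shows that $B_\beta$ shrinks as $\beta$ increases. Define
\begin{equation}\label{eq_index}
\cI(y):=\sup\{\beta\in\R:y\in B_\beta\},\qquad A_\beta:=\{\cI>\beta\}=\bigcup_{\beta'>\beta}B_{\beta'}\subset B_\beta.
\end{equation}
By \eqref{eq_slope_bound}, $|\cI|\le C\rho$. Each $A_\beta$ is open, so $\cI$ is lower semicontinuous. We can now state the main result.

\begin{theorem}\label{thm_main}
Let Assumptions \ref{as_growth} and \ref{as_AB} hold.
\begin{enumerate}
\item For every $\beta\in\R$ and every initial state $x\in\R$, refraction on $A_\beta=\{\cI>\beta\}$ is optimal.
\item The value function has a right derivative $v'(\cdot;\beta)$ of locally finite variation. A strategy $\ell$ is optimal if and only if, $\p\otimes\diff t$-a.e.,
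\[
\ell_t=\delta\ \text{ when }v'(U^\ell_t;\beta)>\beta,\qquad \ell_t=0\ \text{ when }v'(U^\ell_t;\beta)<\beta.
\]
Every optimal strategy satisfies $L\ge L^{A_\beta}$ a.s.
\item For each $x$, the optimal strategy is unique in $\Pi_\delta$ for all but countably many $\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $\beta_k$ decrease strictly to $\beta$. Then $B_{\beta_k}\uparrow A_\beta$, so $L^{B_{\beta_k}}\uparrow L^{A_\beta}$ by Lemma \ref{lem_path}. By Proposition \ref{prop_optimal} and dominated convergence in the last expression of \eqref{eq_cost}, $v(x;\beta_k)\to v_{\ell^{A_\beta}}(x;\beta)$. On the other hand, $v(x;\cdot)$ is Lipschitz with constant $\delta/q$, so $v(x;\beta_k)\to v(x;\beta)$.

(2) The characterization follows from \eqref{eq_gap}, since $V=v(\cdot;\beta)$. As $w_\beta>0$ on $A_\beta$, an optimal $L$ belongs a.s.\ to $\cL(A_\beta)$. Hence $L\ge L^{A_\beta}$.

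(3) The function $v(x;\cdot)$ is an infimum of affine functions. It is therefore concave, and differentiable off a countable set. At a point $\beta$ of differentiability, \eqref{eq_cost} shows that every optimal strategy satisfies $q\,\E\int_0^\infty \e^{-qt}L_t\diff t=\partial_\beta v(x;\beta)$. Together with $L\ge L^{A_\beta}$, this forces $L=L^{A_\beta}$.
\end{proof}

\section{The number of thresholds}\label{sec_number}

An open set can have a complicated boundary. We now give conditions under which, for most prices, $A_\beta$ does not. The first step is to transfer regularity to the index.

\begin{lemma}\label{lem_index}
Let $K\ge0$.
\begin{enumerate}
\item If $h(x)+Kx^2/2$ is convex, then $\cI(x)+Kx/q$ is nondecreasing.
\item If $h(x)-Kx^2/2$ is concave, then $\cI(x)-Kx/q$ is nonincreasing.
\item Under {\rm(B)}, the functions $w_\beta$ and $\cI$ are locally Lipschitz.
\end{enumerate}
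\end{lemma}

\begin{proof}
(1) For $\eta>0$ we have $h'(\cdot+\eta)-q\beta\ge h'-q(\beta+K\eta/q)$. The value function for the cost $h(\cdot+\eta)$ is $v(\cdot+\eta;\beta)$. So \eqref{eq_comparison} gives $w_\beta(\cdot+\eta)\ge w_{\beta+K\eta/q}$. Thus $x\in B_{\beta+K\eta/q}$ implies $x+\eta\in B_\beta$, and $\cI(x+\eta)\ge\cI(x)-K\eta/q$.

(2) Here $h'(\cdot+\eta)-q\beta\le h'-q(\beta-K\eta/q)$, and the same argument gives $\cI(x+\eta)\le\cI(x)+K\eta/q$.

(3) Both bounds of Lemma \ref{lem_scheme_B} pass to $w_\beta$. Fix a compact interval $I$, and let $C_1$ bound $\Lip(w_\beta;I)$ for $|\beta|\le1+\sup_I|\cI|$. Let $x,y\in I$ and $\cI(x)-1<\beta<\cI(x)$. Then $w_\beta(x)>0$, so $w_\beta(y)>-C_1|x-y|$. Hence $w_{\beta'}(y)>0$ for $\beta':=\beta-\lambda C_1|x-y|/q$. Letting $\beta\uparrow\cI(x)$ gives $\cI(y)\ge\cI(x)-\lambda C_1|x-y|/q$.
\end{proof}

\begin{lemma}\label{lem_count}
Let $f:\R\to\R$ be lower semicontinuous and of finite variation on $[a,b]$, with negative variation $V^-$ there. There is a Borel function $n:\R\to[0,\infty]$ with $\int n(\beta)\diff\beta\le V^-$ such that, for every $\beta$, the set $\partial\{f>\beta\}\cap(a,b)$ has at most $2n(\beta)+1$ points.
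\end{lemma}

\begin{proof}
Let finite sets $G_k$ increase to a dense subset $G$ of $[a,b]$ that contains the discontinuities of $f$ in $[a,b]$. Let $n_k(\beta)$ be the number of pairs $s<t$ of consecutive points of $G_k$ with $f(s)>\beta\ge f(t)$. Then $n_k$ is nondecreasing in $k$, and $\int n_k\diff\beta=\sum(f(s)-f(t))^+\le V^-$. The local minimum values of $f$ form a countable set, since each is the infimum of $f$ over an interval with rational endpoints. Put $n:=\infty$ on this set and $n:=\lim_kn_k$ elsewhere.

Suppose that $\beta$ is not a local minimum value. Let $y_1<\dots<y_r$ be points of $(a,b)$ that are right endpoints of components of $\{f>\beta\}$. Then $f(y_i)\le\beta$, and every neighborhood of $y_i$ contains a point where $f<\beta$. Such a point either belongs to $G$ or is a continuity point, so it can be chosen in $G$. We thus find $s_1<t_1<\dots<s_r<t_r$ in $G$ with $f(s_i)>\beta>f(t_i)$, and so $r\le n(\beta)$. Hence $\{f>\beta\}$ has at most $n(\beta)$ right endpoints and at most $n(\beta)+1$ left endpoints in $(a,b)$. If $n(\beta)<\infty$, these are all its boundary points there.
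\end{proof}

To confine the thresholds to a bounded set we use the coercivity condition
\begin{equation}\label{eq_coercive}
\limsup_{y\to-\infty}h'(y)<q\beta<\liminf_{y\to\infty}h'(y),
\end{equation}
where the limits are essential ones. For convex $h$, this is the condition for a finite threshold in \cite{HPY}.

\begin{lemma}\label{lem_tails}
If \eqref{eq_coercive} holds, there is $r>0$ such that $(r,\infty)\subset A_\beta$, and such that $w_\beta<0$ and $(R_qh)'<\beta$ a.e.\ on $(-\infty,-r)$. In particular, $A_\beta$ is bounded below.
\end{lemma}

\begin{proof}
The functions $g_*(y):=\essinf_{z\ge y}h'(z)$ and $g^*(y):=\esssup_{z\le y}h'(z)$ are nondecreasing. They belong to $\cP$ by \eqref{eq_coercive}. Use the same strategy from two initial states $x_1<x_2$ in $[x-1,x+1]$, and recall that $0\le L_t\le\delta t$. Taking infima over strategies gives, for every price $\beta'$,
\[
\E\int_0^\infty \e^{-qt}g_*(x-1+X_t-\delta t)\diff t\le\frac{v(x_2;\beta')-v(x_1;\beta')}{x_2-x_1}\le R_qg^*(x+1).
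\]
The upper bound also holds for the difference quotients of $R_qh$. By monotone convergence, the left-hand side tends to $g_*(\infty)/q>\beta$ as $x\to\infty$, and the right-hand side tends to $g^*(-\infty)/q<\beta$ as $x\to-\infty$. Use the lower bound with $\beta'$ slightly larger than $\beta$, and the upper bound with $\beta'=\beta$.
\end{proof}

\begin{theorem}\label{thm_finite}
Let Assumption \ref{as_growth} hold. Suppose that $h(x)+Kx^2/2$ is convex for some $K\ge0$, or that $h(x)-Kx^2/2$ is concave for some $K\ge0$, or that {\rm(B)} holds.
\begin{enumerate}
\item For Lebesgue almost every $\beta$, the optimal strategy $\ell^{A_\beta}$ has finitely many thresholds in each bounded interval, and $U^{A_\beta}$ solves \eqref{eq_SDE}. If such a $\beta$ satisfies \eqref{eq_coercive}, then
\[
A_\beta=(b_1,b_2)\cup\dots\cup(b_{2m-1},b_{2m})\cup(b_{2m+1},\infty)
\]
for some $m\ge0$ and real numbers $b_1\le\dots\le b_{2m+1}$.
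\item In the first two cases, the number of thresholds in a bounded interval $(a,b)$ is at most $2n(\beta)+1$, for a Borel function $n\ge0$ satisfying
\[
\int_\R n(\beta)\,\diff\beta\le\frac{K(b-a)}{q}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem_index}, $\cI$ has locally finite variation. Applying Lemma \ref{lem_count} on $[-k,k]$ for each $k\in\mathbb N$, and then Lemma \ref{lem_tails}, gives (1). In the first case, the negative variation of $\cI$ on $[a,b]$ is at most $K(b-a)/q$. In the second case, the same is true of $\cI(-\,\cdot)$ on $[-b,-a]$. Lemma \ref{lem_count} then gives (2).
\end{proof}

\begin{remark}
The bound in (2) depends neither on $X$ nor on $\delta$. If $h$ is convex, Lemma \ref{lem_index}(1) with $K=0$ gives $A_\beta=(b^*,\infty)$ for every $\beta$, with $b^*\in[-\infty,\infty]$. Theorem \ref{thm_main} thus contains the optimality of a single threshold proved in \cite{HPY,NPY}. If $h$ is concave, then $A_\beta=(-\infty,b^*)$, and it is optimal to push only below a threshold. Every polynomial of even degree with positive leading coefficient falls under the first case of Theorem \ref{thm_finite}, given enough moments, and satisfies \eqref{eq_coercive} for all $\beta$ if it is not constant.
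\end{remark}

The exceptional prices in Theorem \ref{thm_finite} cannot be removed for any process, however small the departure from convexity.

\begin{proposition}\label{prop_sharp}
Let $X$ be a \lev process with $\E|X_1|<\infty$. Let $\beta\in\R$, $K>0$, and let $A\subset\R$ be open. There is $h\in C^\infty$, with $h'$ bounded and $|h''|\le K$, for which refraction on $A$ is optimal for every initial state. Any other open set $O$ with this property satisfies $\overline O=\overline A$.
\end{proposition}

\begin{proof}
By summing small bump functions, choose smooth $u_1,u_2\ge0$, bounded together with all their derivatives, such that $\{u_1>0\}=A$ and $\{u_2>0\}=\R\setminus\overline A$. For $s>0$, put
\[
w:=s(u_1-u_2),\qquad V(x):=\beta x+\int_0^xw(y)\diff y,\qquad h:=(q-\Gamma)V+\delta su_1.
\]
Then $h$ is smooth, $h'$ is bounded, and $|h''|\le K$ if $s$ is small. Since $su_1=w^+$, formula \eqref{eq_dynkin} gives \eqref{eq_gap} for these $V$ and $w$. By \eqref{eq_sandwich}, the integrand vanishes for $\ell^A$. So $\ell^A$ is optimal, and every optimal strategy uses the rate $\delta$ on $A$ and the rate $0$ off $\overline A$.

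If $x$ lies in one of the open sets $A\setminus\overline O$ and $O\setminus\overline A$, then $U^O$ stays in that set for a positive time. By \eqref{eq_sandwich}, it uses the wrong rate there. Both sets must therefore be empty.
\end{proof}

For example, if $A=\bigcup_{k\ge1}(\frac1{2k+1},\frac1{2k})$, every such $O$ has infinitely many thresholds in $[0,1]$. We do not know whether Theorem \ref{thm_finite}(1) holds under (A) alone.

\section{Examples under spectrally negative and phase-type \lev processes}\label{sec_SN}

In this section $X$ has no positive jumps, and either has unbounded variation or satisfies $\tg>\delta$. By Lemma \ref{lem_B}, only Assumption \ref{as_growth} is needed. We fix $\beta$ satisfying \eqref{eq_coercive}.

Let $\psi(\theta):=\log\E[\e^{\theta X_1}]$, and let $\Phi>0$ solve $\psi(\Phi)=q$. Let $W$ be the $q$-scale function. It vanishes on $(-\infty,0)$, is continuous and increasing on $[0,\infty)$, and has Laplace transform $1/(\psi-q)$. We use two facts from \cite[Chapter 8]{Kyprianou}. First, $W(0)$ equals $0$ for unbounded variation and $1/\tg$ otherwise, so that $\delta W(0)<1$. Second,
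\begin{equation}\label{eq_density}
R_qf(x)=\int_\R f(y)\Big[\frac{\e^{\Phi(x-y)}}{\psi'(\Phi)}-W(x-y)\Big]\diff y.
\end{equation}
In particular, $(R_qh)'=R_qh'$ is continuous. Let $W(\diff y)$ be the Stieltjes measure of $W$, including the atom $W(0)$ at zero. For $c\ge0$, consider the Volterra equation
\begin{equation}\label{eq_volterra}
u(x)=R_qh'(x)-\beta-c\,\e^{\Phi x}+\delta\int_{[0,\infty)}u^+(x-y)\,W(\diff y),\qquad x\in\R.
\end{equation}
It can be solved from left to right. The next theorem shows that a bisection in $c$ determines all the thresholds at once.

\begin{theorem}\label{thm_volterra}
Under the assumptions of this section, for each $c\ge0$, equation \eqref{eq_volterra} has a unique continuous solution $u_c$ that is nonpositive near $-\infty$. There is $c^*>0$ such that, as $x\to\infty$, $u_c(x)\to\infty$ for $c<c^*$ and $u_c(x)\to-\infty$ for $c>c^*$. We have $u_{c^*}=w_\beta$, refraction on $\{u_{c^*}>0\}$ is optimal, and
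\begin{equation}\label{eq_value}
v(x;\beta)=R_qh(x)-\frac{c^*}{\Phi}\e^{\Phi x}+\delta\int_0^\infty W(y)\,u_{c^*}^+(x-y)\diff y.
\end{equation}
\end{theorem}

\begin{proof}
Choose $s>0$ with $\delta W(s)<1$. By Lemma \ref{lem_tails}, the function $R_qh'(x)-\beta-c\,\e^{\Phi x}$ is nonpositive on a left half-line, and so it solves \eqref{eq_volterra} there. The contraction principle extends this solution continuously over successive intervals of length $s$.

Let $u$ and $\hat u$ be solutions as in the statement, with parameters $c\le\hat c$. The function $z:=(\hat u-u)^+$ vanishes near $-\infty$ and satisfies $z(x)\le\delta\int z(x-y)W(\diff y)$. Proceeding over intervals of length $s$ gives $z=0$. This proves uniqueness. Substituting $u_c\ge u_{\hat c}$ into \eqref{eq_volterra} also gives
\begin{equation}\label{eq_separation}
u_c(x)-u_{\hat c}(x)\ge(\hat c-c)\,\e^{\Phi x}.
\end{equation}

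The function $w_\beta$ is continuous by Lemma \ref{lem_index}(3). By Lemma \ref{lem_tails}, it is nonpositive near $-\infty$ and positive near $\infty$. Put
\[
c^*:=\frac{\delta\Phi}{\psi'(\Phi)}\int_\R \e^{-\Phi y}w_\beta^+(y)\diff y\in(0,\infty).
\]
By \eqref{eq_HJB} and \eqref{eq_density}, formula \eqref{eq_value} holds with $w_\beta$ in place of $u_{c^*}$. Differentiating it shows that $w_\beta$ solves \eqref{eq_volterra} with $c=c^*$. Hence $w_\beta=u_{c^*}$. Since $w_\beta\in\cP$, the two limits follow from \eqref{eq_separation}. Optimality follows from Proposition \ref{prop_optimal}.
\end{proof}

The numerical examples in \cite{HPY} use jumps of phase type, for which $\psi$ is rational. For such processes and analytic costs there are no exceptional prices. The proof resembles the arguments that rule out the accumulation of switching times in piecewise linear systems \cite{CPS}.

\begin{theorem}\label{thm_analytic}
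In addition to the assumptions of this section, let $\psi$ be rational and $h$ real analytic. Then $w_\beta$ has finitely many zeros. Hence, for every $\beta$ satisfying \eqref{eq_coercive}, a refraction strategy with finitely many thresholds is optimal.
\end{theorem}

\begin{proof}
On $[0,\infty)$, $W$ agrees with an exponential polynomial $\widetilde W$. By \eqref{eq_density}, the exponential polynomial $\e^{\Phi z}/\psi'(\Phi)-\widetilde W(z)$ is integrable on $[0,\infty)$, so its exponents have negative real parts. Splitting \eqref{eq_density} at $y=x$ then expresses $R_qh'$ as a finite sum of products of entire functions and primitives of analytic functions. Thus $R_qh'$ is analytic.

Write $w=w_\beta$ and let $w(x_0)=0$. For $x$ on either side of $x_0$, equation \eqref{eq_volterra} reads
\begin{equation}\label{eq_local}
w(x)-\delta W(0)w^+(x)=f(x)+\delta\int_{x_0}^x\widetilde W'(x-y)w^+(y)\diff y,
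\end{equation}
where
\[
f(x):=R_qh'(x)-\beta-c^*\e^{\Phi x}+\delta\int_{-\infty}^{x_0}\widetilde W'(x-y)w^+(y)\diff y.
\]
The function $f$ is analytic, because $w^+$ vanishes near $-\infty$. The left-hand side of \eqref{eq_local} has modulus at least $(1-\delta W(0))|w(x)|$. Therefore, for all small $r$,
\[
\sup_{|x-x_0|\le r}|w(x)|\le C\sup_{|x-x_0|\le r}|f(x)|.
\]

If $f\equiv0$, then $w$ vanishes near $x_0$. Otherwise $f$ has a zero of finite order $k$ at $x_0$, and the integral in \eqref{eq_local} is $O(|x-x_0|^{k+1})$. In that case $x_0$ is an isolated zero of $w$.

The set of non-isolated zeros of $w$ is thus both open and closed. It is empty, since $w\not\equiv0$. The proof of Lemma \ref{lem_tails} shows that $w$ is bounded away from zero near $\pm\infty$. So the zeros of $w$ form a compact discrete set, which is finite.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem_B}}\label{app_B}

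(i) Let $X$ have no positive jumps, and either unbounded variation or $\tg>\delta$. Its Laplace exponent $\psi$ then satisfies $\psi(\theta)-\delta\theta\to\infty$ as $\theta\to\infty$. So there is $\varphi>0$ with $\psi(\varphi)=q+\delta\varphi=:\lambda$. For $y>0$, $T_y$ is the first passage time of $X$ to the level $y$, and $\E[\e^{-\lambda T_y}]=\e^{-\varphi y}$; see \cite[Theorem 3.12]{Kyprianou}.

(ii) Let $\sigma>0$, and let $\Psi$ be the characteristic exponent of $X$. Then $|\lambda+\Psi(\theta)|\ge\lambda+\sigma^2\theta^2/2$, so $1/(\lambda+\Psi)$ is integrable. By \cite[Section II.5]{Bertoin}, the $\lambda$-resolvent has the continuous density
\[
r_\lambda(y)=\frac1{2\pi}\int_\R\frac{\e^{-i\theta y}}{\lambda+\Psi(\theta)}\diff\theta,\qquad\text{and}\qquad\E[\e^{-\lambda T_y}]=\frac{r_\lambda(y)}{r_\lambda(0)}.
\]
In particular $r_\lambda\le r_\lambda(0)$. Hence, for $y>0$,
\[
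r_\lambda(0)-r_\lambda(y)\le2r_\lambda(0)-r_\lambda(y)-r_\lambda(-y)\le\frac{2}{\pi\sigma^2}\int_\R\frac{1-\cos\theta y}{\theta^2}\diff\theta=\frac{2y}{\sigma^2}.
\]
By the strong Markov property, $\E[\e^{-\lambda T_y}]\ge(\E[\e^{-\lambda T_{y/n}}])^n$. Letting $n\to\infty$ gives
\[
\E[\e^{-\lambda T_y}]\ge\exp\Big(-\frac{2y}{\sigma^2r_\lambda(0)}\Big).
\]
Now $\lambda r_\lambda(0)$ is the maximum of the density of $X_{\e_\lambda}$, and $X_{\e_\lambda}\to0$ in probability as $\lambda\to\infty$. So $\lambda r_\lambda(0)\to\infty$, and $2/(\sigma^2r_\lambda(0))\le(\lambda-q)/\delta$ for large $\lambda$. \qed

\section{Proof of Lemma \ref{lem_points}}\label{app_points}

Write $U=U^\ell$.

(1) If $\sigma>0$, the occupation time formula for semimartingales gives $\sigma^2\int_0^\infty\one_{\{U_s=y\}}\diff s=0$.

Otherwise $\int(|z|\wedge1)\nu(\diff z)=\infty$. Let $f$ be convex with left derivative $f'$. By the Meyer--It\^o formula \cite[Theorem IV.70]{Protter}, the nonnegative terms $f(U_s)-f(U_{s-})-f'(U_{s-})\Delta U_s$ are summable over bounded time intervals. Apply this with $f(u)=u^+$ to the semimartingales $U-y$ and $y-U$. It follows that
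\[
H_t:=\sum_{s\le t}\one_{\{U_{s-}=y\}}(|\Delta X_s|\wedge1)<\infty.
\]
With $\tau_n:=n\wedge\inf\{t:H_t\ge n\}$, the compensation formula gives
\[
n+1\ge\E H_{\tau_n}=\E\int_0^{\tau_n}\int_\R\one_{\{U_{s-}=y\}}(|z|\wedge1)\,\nu(\diff z)\diff s.
\]
Hence $Z\cap[0,\tau_n]$ is null a.s. Since $\tau_n\to\infty$, so is $Z$.

(2) The path $t\mapsto X_t-\tg t$ is a pure jump function of locally finite variation, so its derivative vanishes a.e. Thus $U_t'=\tg-\ell_t$ for a.e.\ $t$. At a non-isolated point of $Z$ where $U'$ exists, it equals zero. The isolated points of $Z$ are countable.

(3) Suppose that $Z$ has positive measure. By (2), there is $t\in Z$ at which $X'_t=(L^A)'_t=\tg>0$. For some $s>0$ we then have
\[
x+X_u-L^A_t=y+X_u-X_t\in[y,y+\eta),\qquad t\le u\le t+s.
\]
Let $\hat L$ equal $L^A$ on $[0,t]$, be constant on $[t,t+s]$, and have slope $\delta$ afterwards. Then $\hat L\in\cL(A)$, so $L^A\le\hat L$. Hence $L^A$ is constant on $[t,t+s]$, which contradicts $(L^A)'_t>0$. \qed

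\begin{thebibliography}{99}

\bibitem{APP} F.~Avram, Z.~Palmowski and M.~R.~Pistorius. On Gerber--Shiu functions and optimal dividend distribution for a L\'evy risk process in the presence of a penalty function. \emph{Ann. Appl. Probab.}, 25(4):1868--1935, 2015.

\bibitem{AM} P.~Azcue and N.~Muler. Optimal dividend policies for compound Poisson processes: the case of bounded dividend rates. \emph{Insurance Math. Econom.}, 51:26--42, 2012.

\bibitem{Bertoin} J.~Bertoin. \emph{L\'evy Processes}. Cambridge University Press, 1996.

\bibitem{CPS} M.~K.~Camlibel, J.-S.~Pang and J.~Shen. Conewise linear systems: non-Zenoness and observability. \emph{SIAM J. Control Optim.}, 45(5):1769--1800, 2006.

\bibitem{CJ} S.~Cifani and E.~R.~Jakobsen. On numerical methods and error estimates for degenerate fractional convection-diffusion equations. arXiv:1201.6079.

\bibitem{CM} M.~G.~Crandall and A.~Majda. Monotone difference approximations for scalar conservation laws. \emph{Math. Comp.}, 34:1--21, 1980.

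\bibitem{CPY} I.~Czarna, J.-L.~P\'erez and K.~Yamazaki. Optimality of multi-refraction dividend strategies in the dual model. arXiv:1803.06038.

\bibitem{HPY} D.~Hern\'andez-Hern\'andez, J.-L.~P\'erez and K.~Yamazaki. Optimality of refraction strategies for spectrally negative L\'evy processes. \emph{SIAM J. Control Optim.}, 54(3):1126--1156, 2016.

\bibitem{Krylov} N.~V.~Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.

\bibitem{Kyprianou} A.~E.~Kyprianou. \emph{Fluctuations of L\'evy Processes with Applications}. Second edition, Springer, 2014.

\bibitem{KL} A.~E.~Kyprianou and R.~L.~Loeffen. Refracted L\'evy processes. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 46(1):24--44, 2010.

\bibitem{KLP} A.~E.~Kyprianou, R.~Loeffen and J.-L.~P\'erez. Optimal control with absolutely continuous strategies for spectrally negative L\'evy processes. \emph{J. Appl. Probab.}, 49(1):150--166, 2012.

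\bibitem{MMO} E.~Mordecki, N.~Muler and F.~Oli\'u. Singular control with state-dependent costs for L\'evy processes. arXiv:2605.15993.

\bibitem{NM} J.~Ni\~no-Mora. A verification theorem for threshold-indexability of real-state discounted restless bandits. arXiv:1902.09318.

\bibitem{Noba} K.~Noba. On the optimality of the refraction--reflection strategy for L\'evy processes. arXiv:2110.09560.

\bibitem{NPY} K.~Noba, J.-L.~P\'erez and K.~Yamazaki. Refraction strategies in stochastic control: optimality for a general L\'evy process model. \emph{SIAM J. Control Optim.}; arXiv:2308.08183.

\bibitem{NY} K.~Noba and K.~Yamazaki. On singular control for L\'evy processes. \emph{Math. Oper. Res.}, 48(3):1213--1234, 2023.

\bibitem{Protter} P.~E.~Protter. \emph{Stochastic Integration and Differential Equations}. Second edition, Springer, 2005.

\bibitem{Sato} K.~Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

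\bibitem{Whittle} P.~Whittle. Restless bandits: activity allocation in a changing world. \emph{J. Appl. Probab.}, 25A:287--298, 1988.

\bibitem{Zvonkin} A.~K.~Zvonkin. A transformation of the phase space of a diffusion process that removes the drift. \emph{Math. USSR-Sb.}, 22:129--149, 1974.

\end{thebibliography}

\end{document}
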